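# Adaptation to direction-dependent inhomogeneity via sums of dyadic piecewise polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation in $\mathbb L_q$ of functions whose smoothness $\sigma_l$ in the $l$-th direction is measured in $\mathbb L_{p_l}$, where $0<p_l\le\infty$. For equal exponents $p_l$, Akakpo proved that piecewise polynomials on one adaptive dyadic partition reach the optimal rate. We extend that theorem to unequal exponents, for which one partition may be polynomially suboptimal. For every $k$, and for all parameters outside one hypersurface, we find the exact order of approximation by sums of $k$ dyadic trees with $D$ leaves in total. On the part of the embedding range where one tree loses a power of $D$, the optimal rate is recovered with about $\log\log D$ trees. This number is necessary, with the same leading constant, even if arbitrary rectangles are allowed. Consequences for density estimation are given.

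## 1 Introduction

The regularity of a function on the unit cube may depend on the direction in two ways: through the order of smoothness $\sigma_l$, and through the space $\mathbb L_{p_l}$ in which that order is measured. The second dependence allows a function to have a few sharp irregularities along one axis and to be evenly rough along another. Statisticians have studied such classes with kernel methods; see Kerkyacharian, Lepski and Picard [KLP], Goldenshluger and Lepski [GL] and Lepski [Lep]. Vasil'eva [Vas] estimates the Kolmogorov widths of their Sobolev analogues.

Adaptive approximation on dyadic partitions goes back to Birman and Solomyak [BS] and DeVore and Yu [DY]. Its anisotropic version is Theorem 1 of Akakpo [Aka]. Let $H(\boldsymbol\sigma)$ be the harmonic mean of the $\sigma_l$. If $p_1=\dots=p_d=p$ and $H(\boldsymbol\sigma)/d>(1/p-1/q)_+$, that theorem gives an $\mathbb L_q$-error of order $D^{-H(\boldsymbol\sigma)/d}$ with $D$ dyadic rectangles, under a restriction on the third Besov index when $1<p<q$. The recent analysis of optimal decision trees by Xu, Ghosh and Tan [XGT] relies on this result. It keeps one exponent for all directions, as do the results of Leisner [Lei] for wavelets and of Yang and Fan [YF] for neural networks.

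For unequal exponents, the natural form of Akakpo's condition is
$$\frac{H(\boldsymbol\sigma)}d>\frac1{\bar p}-\frac1q,\qquad\text{where}\quad\frac1{\bar p}=\frac{H(\boldsymbol\sigma)}d\sum_{l=1}^d\frac1{\sigma_lp_l}.\tag{1}$$
We obtain the rate $D^{-H(\boldsymbol\sigma)/d}$ on this whole range, and we determine how many partitions it takes. Set
$$a=\sum_{l=1}^d\frac1{\sigma_l}\Big(\frac1{p_l}-\frac1q\Big)_+,\qquad b=\sum_{l=1}^d\frac1{\sigma_l}\Big(\frac1q-\frac1{p_l}\Big)_+,$$
so that (1) reads $a-b<1$. One dyadic tree suffices when $a<1$, and this case contains Akakpo's theorem. Our main results concern $a>1$ and $b>0$, where the exponents lie on both sides of $q$. For bounded functions, sums of $k$ trees then have an error of exact order $D^{-1/\nu_k}$, where
$$\nu_k=\frac d{H(\boldsymbol\sigma)}+\frac{q(a-1)}{1+\rho+\dots+\rho^{k-1}},\qquad\rho=\frac b{a-1}.$$
Each additional tree thus improves the exponent. Under (1), the optimal rate requires and is reached with $(1+o(1))\log\log D/\log\rho$ trees. On the hypersurface $a=1$, we determine the error of $k$ trees only up to a power of $\log D$.

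The reason is geometric. As the amplitude of an oscillation grows, its support may get thinner in the directions where $p_l<q$, while it must get longer in those where $p_l>q$. Supports of oscillations with different amplitudes therefore cross, and a partition that resolves both pays for every crossing. A related weakness of single trees, for additive regression functions, was shown by Tan, Agarwal and Yu [TAY].

Several tools are borrowed. Resolutions that depend on the amplitude appear in the risk computations of [KLP, GL]. Thresholding followed by completion to a tree is as in Cohen, Dahmen, Daubechies and DeVore [CDDD]. Linear operators that are bounded on average in $\mathbb L_p$, $p<1$, come from Runovskii [Run]. Our grouping of amplitudes resembles the grids used for batched bandits [PRCS]. The lower bounds use the nets of Faure [Fau] and a counting argument of Erdős [Erd].

Section 2 describes the algorithm and states the approximation results. Section 3 applies them to density estimation. The upper bounds are proved in Section 4 and the lower bounds in Section 5.

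## 2 Adaptive approximation by sums of dyadic piecewise polynomials

### 2.1 Notation

We fix $d\ge1$, degrees $\boldsymbol r\in\mathbb N^d$, $\boldsymbol\sigma\in\prod_l(0,r_l+1)$, $\boldsymbol p\in(0,\infty]^d$ and $1\le q\le\infty$. Functions are real Borel functions on $[0,1)^d$. Polynomials have degree at most $r_l$ in $x_l$. A rectangle is a product of intervals closed on the left and open on the right. We write $|\cdot|$ for the volume and $\#$ for the cardinality. Put
$$\nu=\sum_l\frac1{\sigma_l}=\frac d{H(\boldsymbol\sigma)},\qquad\gamma_l=\frac1{\sigma_l}\Big(\frac1{p_l}-\frac1q\Big),\qquad I=\{l:p_l<q\},\qquad I'=\{l:p_l\ge q\}.$$
Thus $a=\sum_{l\in I}\gamma_l$ and $b=-\sum_{l\in I'}\gamma_l$.

When $a\ge1$, we also need a bound on the function itself. We then assume $q<\infty$, fix $u\in(q,\infty]$ with $u\ge\max_lp_l$, and set $\kappa=(1/q-1/u)^{-1}$. The choice $u=\infty$ gives bounded functions. When $b>0$, the choice $u=\max_lp_l$ corresponds to the usual definition of Nikol'skii classes [GL, Lep].

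A *dyadic tree* is obtained from the cube by successive halvings of one rectangle along one axis. Its leaves form a partition $m$, and $S_m$ is the space of functions that are polynomial on each leaf. We use two approximating sets.

- $\mathcal F_{D,k}$ is the union of the spaces $S_{m_1}+\dots+S_{m_h}$ over all forests of $h\le k$ dyadic trees with at most $D$ leaves in total.
- $\mathcal O_{D,k}$ is the set of sums $\sum_{K\in\mathcal K}P_K\mathbf 1_K$, where the $P_K$ are polynomials and $\mathcal K$ is a family of at most $D$ arbitrary rectangles covering no point more than $k$ times.

Clearly $\mathcal F_{D,k}\subset\mathcal O_{D,k}$, and we allow $k=\infty$. Unless otherwise stated, the positive constants $c$, $C$ and those implied by $\asymp$ depend only on $d,\boldsymbol r,\boldsymbol\sigma,\boldsymbol p,q,u$.

### 2.2 Approximation algorithm

Let $\xi_1,\dots,\xi_d$ be independent and uniform on $[0,1)$. The operator $Q_{l,j}$ acts on the variable $x_l$. On each dyadic interval $[x,x+2^{-j})$, it replaces a function by its Lagrange interpolant at the nodes
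$$x+2^{-j}(i+\xi_l)/(r_l+1),\qquad i=0,\dots,r_l.$$
Operators acting in different directions commute.

Fix $0<\theta\le1$ such that $\theta\le\sigma_l\gamma_l$ for $l\in I$ and, if $a\ne1$, $\theta\nu\le|a-1|/2$. The parameters of the algorithm are an accuracy $0<\epsilon\le1/2$, integer breakpoints $0=v_0<\dots<v_k=V$, and weights $\eta_v\in(0,1]$ with $2^{-\theta}\le\eta_{v+1}/\eta_v\le2^\theta$. Set
$$\delta_v=\epsilon\eta_v,\qquad j_l(v)=\big\lceil\log_2\delta_v^{-1/\sigma_l}+\gamma_lv\big\rceil,\qquad A_v=\prod_{l\in I}Q_{l,j_l(v)},\qquad B_v=\prod_{l\in I'}Q_{l,j_l(v)}.$$
For $l\in I$, the sequence $j_l(v)$ is nonnegative and nondecreasing. We use $B_v$ only for $v=0$ or $v\le\kappa\log_2(1/\epsilon)$. Its levels are then nonnegative, because $u\ge\max_lp_l$.

Let $G(v,z)$ be the uniform grid with sides $2^{-j_l(v)}$ for $l\in I$ and $2^{-j_l(z)}$ for $l\in I'$. Then
$$c\,\epsilon^{-\nu}2^{av-bz}\le\#G(v,z)\le C(\eta_v\eta_z)^{-\nu}\epsilon^{-\nu}2^{av-bz}.\tag{2}$$

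Let $s$ be the function to approximate. For $v_i\le v<v_{i+1}$, the function
$$g_v=(A_{v+1}-A_v)B_{v_i}s$$
is polynomial on each cell of $G(v+1,v_i)$. We *keep* a cell $K$ of that grid if $\sup_K|g_v|>\delta_v2^{v/q}$. Let $t_i$ be the sum of the functions $g_v\mathbf 1_K$ over $v_i\le v<v_{i+1}$ and over the kept cells, with $A_0B_0s$ added when $i=0$. The output is $t_0+\dots+t_{k-1}$. The grids used for a given $i$ are nested, so each $t_i$ is carried by one tree.

### 2.3 Approximation rates over anisotropic function classes

Let $\Pi_{l,j}$ be the space of functions that are polynomial in $x_l$ on every dyadic interval of length $2^{-j}$ when the other variables are fixed. Define
$$\mathcal S(R)=\Big\{s:\ \inf_{g\in\Pi_{l,j}}\|s-g\|_{p_l}\le R2^{-j\sigma_l}\ \text{ for all }l\text{ and all }j\in\mathbb N\Big\}$$
and $\mathcal S_u(R)=\{s\in\mathcal S(R):\|s\|_u\le R\}$.

By Whitney's inequality on lines, $\mathcal S(CR)$ contains the Nikol'skii class of functions whose differences of order $\lfloor\sigma_l\rfloor+1$ and step $h$ in direction $l$ have $\mathbb L_{p_l}$-norm at most $Rh^{\sigma_l}$. Our lower bounds use smooth functions and also hold for this smaller class.

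When all $p_l$ equal $p$, the class $\mathcal S(CR)$ contains the class $\mathcal S(\boldsymbol r,\boldsymbol\sigma,p,p',R)$ of [Aka] for every $p'$. Indeed, her approximating space of index $\lfloor j\sigma_l/\min_i\sigma_i\rfloor$ is contained in $\Pi_{l,j}$. The following statement therefore contains her Theorem 1, without the restriction on $p'$.

**Theorem 1.** *Assume $a<1$. For all $s\in\mathcal S(R)$ and $D\ge C$,*
$$\inf_{t\in\mathcal F_{D,1}}\|s-t\|_q\le CRD^{-H(\boldsymbol\sigma)/d}.$$

For the remaining cases, write
$$E(D,k)=\sup_{s\in\mathcal S_u(R)}\inf_{t\in\mathcal F_{D,k}}\|s-t\|_q,\qquad E^\circ(D,k)=\sup_{s\in\mathcal S_u(R)}\inf_{t\in\mathcal O_{D,k}}\|s-t\|_q,$$
so that $E^\circ\le E$. When $a>1$, set
$$\rho=\frac b{a-1},\qquad\nu_k=\nu+\frac{\kappa(a-1)}{1+\rho+\dots+\rho^{k-1}},\qquad\nu_\infty=\lim_k\nu_k=\nu+\kappa(a-b-1)_+.$$

**Theorem 2.** *Assume $a>1$. For every $k\ge1$ and $D\ge2$, with constants that may also depend on $k$,*
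$$E(D,k)\asymp\begin{cases}RD^{-1/\nu_k}&\text{if }b>0,\\ R(D/\log D)^{-1/\nu_1}&\text{if }b=0.\end{cases}$$
*Moreover, with $C$ independent of $k$ and $D$,*
$$E^\circ(D,k)\ge(2k)^{-C}RD^{-1/\nu_k}.\tag{3}$$

Thus, when $b>0$, arbitrary rectangles with $k$-fold overlap do no better than $k$ dyadic trees. If (1) holds and $a>1$, then $\rho>1$, and $\nu_k$ decreases to $\nu$ without reaching it. The next theorem gives the number of trees that closes the gap.

**Theorem 3.** *Assume $1<a<1+b$. For all $D\ge3$,*
$$E\Big(D,\Big\lceil\frac{\log\log D}{\log\rho}\Big\rceil\Big)\le CRD^{-H(\boldsymbol\sigma)/d}.$$
*Conversely, if $E^\circ(D,k_D)=O(D^{-H(\boldsymbol\sigma)/d})$ as $D\to\infty$, then $k_D\ge(1-o(1))\log\log D/\log\rho$.*

For example, take $d=q=2$, $u=\infty$, $\boldsymbol\sigma=(1/4,1/4)$ and $\boldsymbol p=(1,\infty)$. Then $\nu_k=8+2/(2^k-1)$. One tree gives $D^{-1/10}$, two trees give $D^{-3/26}$, and about $\log_2\log D$ trees give $D^{-1/8}$.

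The rate in Theorems 1 and 3 cannot be improved by allowing more overlap.

**Proposition 1.** *For all parameters and all $D\ge1$, some $s\in\mathcal S(R)$ with $\|s\|_\infty\le R$ is at $\mathbb L_q$-distance at least $cRD^{-1/\nu}$ from $\mathcal O_{D,\infty}$. If $a>1$, then also $E^\circ(D,\infty)\ge cRD^{-1/\nu_\infty}$.*

**Remark.** For $a=1$, we show in Section 4.2 that $E(D,1)\le CRD^{-1/\nu}(\log D)^C$ for $D\ge3$. If moreover $b>0$, we can slightly decrease one $p_l$ with $l\in I$. This enlarges the class and places it under Theorem 3. Hence, for $q<\infty$, the exact rate $D^{-H(\boldsymbol\sigma)/d}$ is reached on $\mathcal S_u(R)$ with $O(\log\log D)$ trees on the whole range (1).

## 3 Application to density estimation

### 3.1 Framework and notation

We observe an i.i.d. sample $Y_1,\dots,Y_n$ with density $s$ on the cube. We take $q=2$ and $u=\infty$, so that $\kappa=2$. For $R>0$ and $L>1$, let $\mathcal P$ be the set of densities in $\mathcal S(R)$ that are bounded by $L$. In this section, constants may also depend on $R$ and $L$.

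If $S$ is a linear space with orthonormal basis $(\Phi_\lambda)$, the projection estimator $\hat s_S=\sum_\lambda\big(n^{-1}\sum_i\Phi_\lambda(Y_i)\big)\Phi_\lambda$ satisfies
$$\mathbb E_s\|s-\hat s_S\|_2^2=\inf_{t\in S}\|s-t\|_2^2+\frac1n\sum_\lambda\operatorname{Var}_s\Phi_\lambda(Y_1).\tag{4}$$

### 3.2 Estimators built on a fixed number of trees

Let $\mathfrak S_k$ be the collection of the spaces $S_{m_1}+\dots+S_{m_h}$ with $h\le k$. For equal exponents satisfying (1), the best model built on one partition has the minimax risk $n^{-2/(2+\nu)}$ [Aka, Proposition 4]. For unequal exponents, this can fail for every fixed $k$.

**Proposition 2.** *If $a>1$ and $b>0$, then, with constants depending also on $k$,*
$$\sup_{s\in\mathcal P}\inf_{S\in\mathfrak S_k}\mathbb E_s\|s-\hat s_S\|_2^2\asymp n^{-2/(2+\nu_k)}.$$

***Proof.*** Let $D=2k\lceil n^{\nu_k/(2+\nu_k)}\rceil$. The last term of (4) is at most $L\dim(S)/n$, so Theorem 2 gives the upper bound.

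For the lower bound, take $f\in\mathcal S_\infty(1)$ at distance at least $cD^{-1/\nu_k}$ from $\mathcal F_{D,k}$. For a small constant $c'$, the density $s=1+c'(f-\int f)$ belongs to $\mathcal P$ and is at least $1/2$. All models contain the constants, so those with at most $D$ leaves have squared bias at least $cD^{-2/\nu_k}$. The other models have dimension at least $D/k$. For these, choose a basis containing the constant $1$. Every other basis function has variance at least $1/2$, so the last term of (4) is at least $(D/k-1)/(2n)$. ∎

### 3.3 Forest selection

We use the following result of Birgé [Bir, Section 3]. Consider countably many finite-dimensional spaces $S$, with weights $\Delta_S\ge0$ such that $\Sigma=\sum_Se^{-\Delta_S}<\infty$. There is an estimator $\tilde s$ such that, for every $L$ and every density $s\le L$,
$$\mathbb E_s\|s-\tilde s\|_2^2\le C(L,\Sigma)\inf_S\Big\{\inf_{t\in S}\|s-t\|_2^2+\frac{1+\dim(S)+\Delta_S}n\Big\}.\tag{5}$$
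We apply it to all forests and all degrees $\boldsymbol r$. Listing the nodes in prefix order shows that there are at most $(d+2)^{2D}$ forests with $D$ leaves. We may thus take $\Delta_S=2D\log(d+2)+D+\sum_lr_l$. The resulting estimator depends on none of the parameters of $\mathcal P$.

**Theorem 4.** *For all $\boldsymbol r,\boldsymbol\sigma,\boldsymbol p$ satisfying (1) with $q=2$, and all $R>0$ and $L>1$,*
$$\sup_{s\in\mathcal P}\mathbb E_s\|s-\tilde s\|_2^2\le Cn^{-2H(\boldsymbol\sigma)/(d+2H(\boldsymbol\sigma))}\le C'\inf_{\hat s}\sup_{s\in\mathcal P}\mathbb E_s\|s-\hat s\|_2^2.$$

***Proof.*** By Theorems 1 and 3 and the Remark, the right side of (5) is at most $C(D^{-2/\nu}+D/n)$ for all $D\ge C$. Take $D\asymp n^{\nu/(2+\nu)}$. The second inequality is the classical bound given by Assouad's lemma. It is obtained by perturbing the uniform density with signed mean-zero bumps as in Section 5.1, with $v=0$ and $\epsilon\asymp n^{-1/(2+\nu)}$. ∎

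Theorem 4 of [Aka] requires equal exponents and a condition stronger than (1). It also has a logarithmic loss when the degrees grow with $n$. On the other hand, her estimator is computable in linear time, and we make no such claim for $\tilde s$. For unequal exponents $p_l>1$, this rate appears in [GL] with a logarithmic loss, and in [Lep] without loss in the white noise model. Proposition 2 and Theorem 4 show what it takes to reach it with trees.

## 4 Proofs of the upper bounds

By homogeneity, we take $R=1$. For a function $f$ of $(x,\xi)$, let $[f]_p$ be its $\mathbb L_p$-(quasi-)norm on the product probability space. By Markov's inequality, a bound on $[s-t]_q$ and a bound on the expected number of leaves of $t$ hold simultaneously for some $\xi$, up to a factor $3$. For $s\in\mathcal S_u(1)$, bounded values of $D$ are handled by $t=0$.

### 4.1 Analysis of the algorithm

On a dyadic interval, $|Q_{l,j}f|$ is at most $C$ times the sum of the values of $|f|$ at the nodes. Each node is uniform on one of $r_l+1$ equal subintervals. Hence, for $0<p\le\infty$,
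$$[Q_{l,j}f]_p\le C(p)[f]_p\quad\text{if }f\text{ does not depend on }\xi_l.\tag{6}$$
Since $Q_{l,j}$ reproduces $\Pi_{l,j}$, every $s\in\mathcal S(1)$ satisfies
$$[s-Q_{l,j}s]_{p_l}\le C2^{-j\sigma_l}.\tag{7}$$
For $j\ge j_l(v)$, the right side is at most $C\delta_v2^{v(1/q-1/p_l)}$.

**Lemma 1.** *Let $\delta>0$, $v\ge0$, $M\ge1$ and $\tau=\delta2^{v/q}$. Let $f$ be a sum of at most $d$ functions $f_l$ with $[f_l]_{\pi_l}\le M\delta2^{v(1/q-1/\pi_l)}$. The following hold with constants depending on $d$, $M$ and the exponents.*

*i) If all $\pi_l<q$, then $\{|f|>\tau/2\}$ has measure at most $C2^{-v}$, and $[f\mathbf 1_{|f|\le dM\tau}]_q\le C\delta$.*

*ii) If all $\pi_l\ge q$, then $[f\mathbf 1_{|f|>dM\tau}]_q\le C\delta$.*

*In particular, $[f]_q\le C\delta$ if $f$ has a decomposition of each kind.*

***Proof.*** At each point, $|f|\le d|f_l|$ for some $l$. For finite $\pi_l$ we have $\int|f_l|^{\pi_l}\le(M\tau)^{\pi_l}2^{-v}$, which gives the bound on the measure. An index with $\pi_l=\infty$ forces $|f|\le dM\tau$ almost everywhere, so it plays no role in ii). For $q<\infty$, on the set considered in either case,
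$$|f|^q\le(dM\tau)^{q-\pi_l}(d|f_l|)^{\pi_l}.$$
The right side has integral at most $(dM\delta)^q$. For $q=\infty$, both norm bounds are immediate. ∎

For $v_i\le v<v_{i+1}$, let $M_v$ be the number of cells kept for $g_v$, and set
$$\lambda_v=\epsilon^{-\nu}(\eta_v\eta_{v_i})^{-\nu}2^{(a-1)v-bv_i}.$$
Put $T_0=A_{v_1}$ and $T_i=A_{v_{i+1}}-A_{v_i}$ for $i\ge1$.

**Proposition 3.** *Let $s\in\mathcal S(1)$.*

*i) For $v_i\le v<v_{i+1}$, $\ \mathbb EM_v\le C2^{-v}\#G(v+1,v_i)\le C\lambda_v$.*

*ii) $[T_iB_{v_i}s-t_i]_q\le C\sum_{v_i\le v<v_{i+1}}\delta_v$, and $[A_Vs-\sum_it_i]_q\le C\sum_{v<V}\delta_v$.*

*iii) $\sum_it_i\in\mathcal F_{N,k}$ with $N\le C\sum_{v<V}(\lambda_v+(v+1)M_v)$. Thus $\mathbb EN\le C\sum_{v<V}(v+1)\lambda_v$.*

*iv) If $s\in\mathcal S_u(1)$ and $V\ge\kappa\log_2(1/\epsilon)$, then $[s-A_Vs]_q\le C\epsilon$.*

***Proof.*** Let $w\ge v$. By telescoping, $s-A_ws$ is a sum over $l\in I$ of terms obtained by applying operators in other directions to $s-Q_{l,j_l(w)}s$. By (6) and (7), it has a decomposition as in Lemma 1 i) with parameters $(\delta_v,v)$. This remains true after applying any $B_z$. In the same way, $s-B_vs$ has a decomposition as in Lemma 1 ii) with parameters $(\delta_v,v)$, and this remains true after applying any $A_w$.

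Lemma 1 i) therefore applies to $g_v$. A polynomial whose modulus exceeds $\tau$ somewhere on a rectangle exceeds $\tau/2$ on a fixed fraction of it. Together with (2), this proves i). The discarded part of $g_v$ has norm at most $C\delta_v$, which proves the first bound in ii).

Next,
$$A_Vs=\sum_iT_iB_{v_i}s+\sum_iT_i(s-B_{v_i}s).$$
For $i\ge1$, the function $T_i(s-B_{v_i}s)$ has both decompositions with parameters $(\delta_{v_i},v_i)$, so its norm is at most $C\delta_{v_i}$. For $i=0$ the second decomposition suffices, because $v_0=0$ and $[\cdot]_q\le[\cdot]_{p_l}$ for $l\in I'$. This proves ii).

For iii), fix $i$. Choose a chain of uniform grids that starts from the whole cube and passes through $G(v_i,v_i),\dots,G(v_{i+1},v_i)$, each grid being obtained by halving all cells of the previous one in one direction. The cells of these grids form a binary tree. Mark the kept cells and, if $i=0$, all cells of $G(0,0)$. Cut exactly the strict ancestors of the marked cells. Then $t_i$ is polynomial on each leaf.

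If $G(v+1,v_i)$ has depth $m$, its kept cells have at most $vM_v$ strict ancestors of depth at least $m-v$. There are at most $2^{m-v}\le C\lambda_v$ nodes of smaller depth. Also $\#G(0,0)\le C\lambda_0$. Discarding the trees without marked cells gives iii).

Finally, $s-A_Vs$ has a decomposition of the first kind with parameters $(\epsilon,V)$. By (6), $[s-A_Vs]_u\le C\le C\epsilon2^{V(1/q-1/u)}$, which is a decomposition of the second kind. This proves iv). ∎

### 4.2 Proofs of Theorem 1, of the Remark and of the upper bound in Theorem 3

*Case $a<1$.* Take $k=1$ and $\eta_v=2^{-\theta v}$. Then
$$\sum_{v\ge0}\delta_v\le C\epsilon,\qquad\sum_{v\ge0}(v+1)\lambda_v\le C\epsilon^{-\nu}.$$
Almost surely only finitely many cells are kept. As $V\to\infty$, the output is therefore eventually equal to some $t$, whose expected number of leaves is at most $C\epsilon^{-\nu}$. By (6) and (7), $A_Vs\to s$ in measure on the product space. Fatou's lemma gives $[s-t]_q\le C\epsilon$. Taking $\epsilon=(C/D)^{1/\nu}$ proves Theorem 1.

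From now on, $s\in\mathcal S_u(1)$, $W=\kappa\log_2(1/\epsilon)$ and $V=\lceil W\rceil$.

*Case $a=1$.* Take $k=1$ and $\eta_v=1/V$. Proposition 3 gives an error $C\epsilon$ with $\mathbb EN\le C\epsilon^{-\nu}V^{2\nu+2}$. This proves the bound in the Remark.

*Case $1<a<1+b$.* Take $\eta_v=(1+\theta v/4)^{-2}$, so that the error is at most $C\epsilon$. For a large constant $\Lambda$, let
$$v_i=\min\{V,\lceil\Lambda(\rho^i-1+i)\rceil\},$$
and let $k$ be the first index with $v_k=V$. For $i<k$, we have $v_{i+1}-\rho v_i\le1+\Lambda\rho-\Lambda(\rho-1)i$. Hence
$$\sum_{v_i\le v<v_{i+1}}(v+1)\lambda_v\le C\epsilon^{-\nu}v_{i+1}^{4\nu+2}\,2^{(a-1)(v_{i+1}-\rho v_i)}\le C(\Lambda)\epsilon^{-\nu}\Big(\rho^{4\nu+2}2^{-\Lambda(a-1)(\rho-1)}\Big)^i.$$
For $\Lambda$ large this is summable, so $\mathbb EN\le C\epsilon^{-\nu}$. Take $\epsilon=(C/D)^{1/\nu}$ with $C\ge1$. Then $V\le1+(\kappa/\nu)\log_2D\le\Lambda\log D$, provided $\Lambda$ was chosen large enough. It follows that $k\le\lceil\log\log D/\log\rho\rceil$. ∎

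### 4.3 Proof of the upper bounds in Theorem 2

In this subsection, constants may depend on $k$. Given the breakpoints, we take $\eta_v=2^{-\theta\min_i|v-v_i|}$. The weights equal $1$ at the breakpoints, and the error is at most $C\epsilon$. Since $\theta\nu\le(a-1)/2$,
$$\sum_{v_i\le v<v_{i+1}}\lambda_v\le C\epsilon^{-\nu}2^{(a-1)v_{i+1}-bv_i}.\tag{8}$$
If $b=0$, the breakpoints $0$ and $V$ give one tree with $\mathbb EN\le C\epsilon^{-\nu_1}\log(1/\epsilon)$, as required.

Now let $b>0$, let $\epsilon$ be small, and put $X=\epsilon^{-\nu_k}$. Set $w_0=0$ and
$$w_i=W\,\frac{1+\dots+\rho^{i-1}}{1+\dots+\rho^{k-1}},\qquad\text{so that}\qquad\epsilon^{-\nu}2^{(a-1)w_{i+1}-bw_i}=X.\tag{9}$$
The breakpoints $\lceil w_i\rceil$ would give $CX\log(1/\epsilon)$ leaves. To remove the logarithm, we run the algorithm with $2k$ trees and merge them in pairs. Between $z=\lceil w_i\rceil$ and $y=\lceil w_{i+1}\rceil$, insert the breakpoint
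$$z'=z+\Big\lfloor\frac{a-1}{a+b}(y-z)\Big\rfloor.$$
Let $t$ and $t'$ be the outputs for $[z,z')$ and $[z',y)$. It suffices to approximate $t+t'$ within $C\epsilon$ on one tree with at most $CX$ leaves in expectation.

*A first tree.* Each cell of $G(z',z')$ consists of $Y\asymp2^{b(z'-z)}$ cells of $G(z',z)$. Since $z'-z\asymp\log(1/\epsilon)$, we have $\log(1/\epsilon)\le CY$.

Let $U$ be the union of the cells kept for $t$ if $z>0$, and the whole cube if $z=0$. It is a union of cells of $G(z',z)$, the function $t$ vanishes outside it, and $\mathbb E|U|\le C2^{-z}$. By (2), (9) and the choice of $z'$,
$$2^{-z}\#G(z',z)\le C\epsilon^{-\nu}2^{(a-1)y-bz'}\asymp X/Y.\tag{10}$$

In the chain of grids used for $t'$, mark the cells kept for $t'$ and the cells of $G(z',z')$ that meet $U$. By (8) and (10), the expected number of marked cells is at most $CX/Y$. Cut their strict ancestors. At each positive depth, the expected number of leaves is at most $CX/Y$. There are at most $C\log(1/\epsilon)$ depths, so the expected total is at most $CX$. The function $t'$ is polynomial on every leaf.

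Let $m_0$ be the depth of $G(z',z')$. Leaves of smaller depth do not meet $U$, so $t$ vanishes on them. A leaf of depth at least $m_0$ lies in a cell of $G(z',z')$ and has the same sides as that cell in the directions $I'$. By (10), we can choose an integer $m_1\ge m_0$ with $2^{m_1}\asymp2^zX/Y$.

*Leaves of depth $m\in[m_0,m_1]$.* Such a leaf $K$ is divided by $G(z',z)$ into $Y$ parts, on each of which $t$ is polynomial. Suppose that $n_K$ of them lie in $U$. They can be isolated with at most
$$\sum_{j:\,2^j<Y}\min(2^j,n_K)\le C\sqrt{n_KY}$$
further cuts, after which $t$ is polynomial on every piece. Summing over the leaves of depth $m$, we have $\sum_Kn_K\le|U|2^mY$. By the Cauchy–Schwarz inequality, the expected number of cuts for these leaves is at most
$$C\big(Y\cdot(X/Y)\cdot2^{m-z}Y\big)^{1/2}\le CX2^{(m-m_1)/2}.$$
The sum over $m\le m_1$ is at most $CX$.

*Leaves of depth $m_1+n$, $n\ge1$.* Their union $U_n$ satisfies $\mathbb E|U_n|\le C2^{-z-n}$. Let $T$ be the operator $T_i$ associated with $[z,z')$. Define $B^{(n)}$ like $B_z$, but with the levels
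$$\big\lceil\log_2\epsilon^{-1/\sigma_l}+\gamma_l\min(z+n/2,z')\big\rceil,\qquad l\in I'.$$
On $U_n$, replace $t$ by $TB^{(n)}s$. This function is polynomial on each of at most $C(1+Y2^{-bn/2})$ congruent dyadic parts of a leaf. The expected number of new leaves is at most
$$C\sum_{n\le C\log(1/\epsilon)}\frac XY\big(1+Y2^{-bn/2}\big)\le CX.$$

It remains to bound the error of this replacement. Expand $T(B_z-B^{(n)})s$ by telescoping. The terms with $p_l=q$ vanish, since then $\gamma_l=0$. By (6) and (7), a term with $p_l>q$ has $[\cdot]_{p_l}$-norm at most $C\epsilon2^{(z+n/2)(1/q-1/p_l)}$. Hölder's inequality on the product space gives
$$[\mathbf 1_{U_n}T(B_z-B^{(n)})s]_q\le C\epsilon\sum_{l:\,p_l>q}2^{-(n/2)(1/q-1/p_l)}.$$
This is summable in $n$. The sets $U_n$ are disjoint, and $[TB_zs-t]_q\le C\epsilon$ by Proposition 3 ii). So all the replacements together cost at most $C\epsilon$.

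We obtain $k$ trees with at most $C\epsilon^{-\nu_k}$ leaves and an error at most $C\epsilon$. Taking $\epsilon=(C/D)^{1/\nu_k}$ completes the proof. ∎

## 5 Proofs of the lower bounds

Again $R=1$. We use the following theorem of Faure [Fau]. If $\beta\ge d$ is prime, $d'\le d$ and $m\in\mathbb N$, there is a set of $\beta^m$ points in $[0,1)^{d'}$ with exactly one point in each product of $\beta$-adic intervals of volume $\beta^{-m}$. We call such a set a *net*.

### 5.1 Proofs of Proposition 1 and of the lower bound for $b=0$

Call $\varphi\in C_c^\infty((0,1)^d)$ *admissible* if $|\partial_l^j\varphi|\le1$ for all $l$ and $0\le j\le r_l+1$. Fix an integer base $\beta\ge2$ and $0<\epsilon\le1$. Let $v$ be $0$, or a positive integer at most $\kappa\log_\beta(1/\epsilon)$. Let $\Gamma_v$ be the grid with sides
$$h_l=\beta^{-\lfloor\log_\beta\epsilon^{-1/\sigma_l}+\gamma_lv\rfloor}\le1,\qquad\text{so that}\qquad\#\Gamma_v\asymp\epsilon^{-\nu}\beta^{(a-b)v}.$$
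Let $E$ be a union of cells of $\Gamma_v$ with $|E|\le\beta^{-v}$. Define $\varphi_E$ by placing a rescaled copy of $\varphi$, multiplied by $\alpha=\epsilon\beta^{v/q}$, on each cell of $E$. Then
$$\varphi_E\in\mathcal S(C)\qquad\text{and}\qquad\|\varphi_E\|_u\le1,\tag{11}$$
and $\|\varphi_E\|_\infty\le1$ if $v=0$.

The norm bounds are immediate. For the first assertion, approximate $\varphi_E$ by $0$ if $2^{-j}\ge h_l$, and by Taylor polynomials in $x_l$ otherwise. The error is at most $\alpha\min\{1,(2^{-j}/h_l)^{r_l+1}\}$ and is supported on a set of measure at most $3|E|$. We conclude because $\alpha\beta^{-v/p_l}\le h_l^{\sigma_l}$. The same computation bounds the finite differences of $\varphi_E$.

In this subsection, $\varphi$ is a tensor product of nonzero univariate functions, the $l$-th being orthogonal to the polynomials of degree at most $r_l$. Suppose that a rectangle $K$ has no vertex in the interior of a cell. Then, in some direction, the side of $K$ either contains or misses the side of the cell. So $P_K\mathbf 1_K$ is orthogonal to the bump on that cell. Hölder's inequality on each cell now gives the following.

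$(\ast)$ *Let $|E|\asymp\beta^{-v}$ and $t=\sum_KP_K\mathbf 1_K$. If at least half of the cells of $E$ have no vertex of any $K$ in their interior, then $\|\varphi_E-t\|_q\ge c\epsilon$.*

Take $\beta=2$ and let $E$ consist of $N_0=2^{-v}\#\Gamma_v$ cells. Then $(\ast)$ applies to every $t\in\mathcal O_{D,\infty}$ as soon as $N_0\ge2^{d+1}D$. For $v=0$ we have $N_0\asymp\epsilon^{-\nu}$. For $a-b>1$ and $v=\lfloor\kappa\log_2(1/\epsilon)\rfloor$, we have $N_0\asymp\epsilon^{-\nu_\infty}$. This proves Proposition 1.

Now let $a>1$ and $b=0$. Keep the dyadic grid with $v=\lfloor\kappa\log_2(1/\epsilon)\rfloor$, so that $N_0\asymp\epsilon^{-\nu_1}$. Take a net, in a fixed prime base, with between $cN_0$ and $N_0$ points. A rectangle of volume at most $1/N_0$ contains at most $C$ of these points, since it is covered by $2^d$ rectangles of volume at most $C/N_0$ that are adic in that base. Let $E$ be the union of the cells that contain a point of the net. There are $\asymp N_0$ such cells.

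Suppose that $t\in\mathcal F_{D,\infty}$ and $\|\varphi_E-t\|_q<c\epsilon$. By $(\ast)$, half of these cells have a vertex of a leaf in their interior. Being dyadic, such a leaf lies inside the cell.

For a node $K$, let $K^*$ be the smallest union of cells containing $K$. Along the branch from the root to such a leaf, $|K^*|$ takes every value $2^{-m}$ from $1$ down to $2^{-v}/N_0$. For each of the last $v+1$ values, $K^*$ contains at most $C$ cells of $E$, so at least $cN_0$ nodes have that value. Hence $D\ge cvN_0\asymp\epsilon^{-\nu_1}\log(1/\epsilon)$. This is the lower bound of Theorem 2 for $b=0$. ∎

### 5.2 Two lemmas

In the rest of this section, constants do not depend on $k$, and $\delta=1/(8(k+1))$. The first lemma says that rectangles longer than a cell cannot approximate a suitable bump on it, whatever cancellations occur between them.

**Lemma 2.** *There are an admissible $\varphi$ and a number $\tau\ge(2k)^{-C}$ with the following property. Let $\Omega$ be a rectangle and $\varphi^\Omega$ the copy of $\varphi$ rescaled to $\Omega$. Let $t=\sum_KP_K\mathbf 1_K$ be a finite sum with overlap at most $k$, in which every $K$ has some side longer than the corresponding side of $\Omega$. Then*
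$$|\{x\in\Omega:|\varphi^\Omega(x)-t(x)|\le\tau\}|\le\delta|\Omega|.$$

***Proof.*** Rescale $\Omega$ to the unit cube. Write $t=\sum_lt_l$, where the rectangles of $t_l$ have length greater than $1$ in direction $l$. If such a rectangle meets a segment that crosses $\Omega$ in that direction, it covers an initial or a final part of the segment. By the overlap condition, $t_l$ has at most $2k$ breakpoints on the segment.

Divide $\Omega$ into $M^d$ subcubes, with $M=\lceil6dk/\delta\rceil$. Call a point *good* if, for every $l$, the function $t_l$ is polynomial on the segment through that point that crosses its subcube in direction $l$. The other points have measure at most $2dk/M\le\delta/3$.

On each subcube, with local coordinates $y\in[0,1)^d$, set
$$\varphi=c_0\,\chi(y)\prod_ly_l^{r_l+1}.$$
Here $\chi\in C_c^\infty((0,1)^d)$ equals $1$ outside a set of measure $\delta/3$, and its derivatives of order $j$ are $O(\delta^{-j})$. The function $\varphi$ is admissible for some $c_0\ge(2k)^{-C}$.

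Suppose that the conclusion fails. Then, in some subcube, the set $Z$ of good points where $\chi=1$ and $|\varphi-t|\le\tau$ has relative measure at least $\delta/3$. Draw $r_l+2$ independent uniform values of $y_l$ for each $l$, and form their product grid. By Jensen's inequality, applied in each direction in turn, the whole grid lies in $Z$ with probability at least
$$\omega=(\delta/3)^{\prod_l(r_l+2)}.$$
The probability that two values in the same direction are within $\zeta$ of each other is at most $C\zeta$. So $Z$ contains a product grid whose values are $\zeta$-separated, with $\zeta=c\omega$.

On this grid, take the tensor divided difference of order $r_l+1$ in each direction $l$. It annihilates every $t_l$ and sends $\varphi$ to $c_0$. Thus $c_0\le C\tau\zeta^{-\sum_l(r_l+1)}$. This is false for $\tau=(2k)^{-C'}$ with $C'$ large. ∎

We now build nested sets. Let $a>1$ and fix a prime $\beta\ge d$. Let $X=\epsilon^{-\nu_k}$, and define $w_i$ as in (9), now with $W=\kappa\log_\beta(1/\epsilon)$. Assume for the moment that
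$$\min_{i<k}(w_{i+1}-w_i)\ge C_0\log(2k),\tag{12}$$
where $C_0$ is a large constant. Put $v_i=\lfloor w_i\rfloor$ and $\Delta_i=v_{i+1}-v_i$. Let $h_{i,l}$ be the sides of the cells of $\Gamma_{v_i}$. An *$i$-box* is the projection of such a cell on the coordinates in $I$.

An $i$-box consists of $\prod_{l\in I}L_{i,l}$ $(i+1)$-boxes, where $L_{i,l}=h_{i,l}/h_{i+1,l}\asymp\beta^{\gamma_l\Delta_i}$. By (12), the number
$$N_i=\beta^{-\Delta_i}\prod_{l\in I}L_{i,l}\asymp\beta^{(a-1)\Delta_i}$$
is a positive power of $\beta$.

Let $F_0=[0,1)^I$. In each $i$-box of $F_i$, place a rescaled net with $N_i$ points. Let $F_{i+1}$ be the union of the $(i+1)$-boxes that contain one of these points. No such box contains two, so $|F_i|=\beta^{-v_i}$.

Let $E_i=F_i\times[0,1)^{I'}$. We write $\mu_i$ for the uniform probability on $F_i$, and also for that on $E_i$. Let $n_i$ be the number of $i$-boxes in $F_i$, and let $H_i=\prod_{l\in I'}h_{i,l}$. Then $n_{i+1}=n_iN_i$, and
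$$n_{i+1}/H_i\asymp\epsilon^{-\nu}\beta^{(a-1)v_{i+1}-bv_i}\asymp X.\tag{13}$$
Call a rectangle *$i$-small* if its side in direction $l$ has length at most $h_{i,l}$ for every $l$.

**Lemma 3.** *If $0\le i\le k$ and $K$ is $i$-small, then $\mu_k(K)\ge(1-\delta)\mu_i(K)-C\delta^{-d}/X$.*

***Proof.*** We may assume $i<k$.

*One step.* Let $J$ be a $\beta$-adic rectangle in an $m$-box $\Omega$ of $F_m$, with $m<k$. Let $J^*$ be the smallest union of $(m+1)$-boxes containing $J$; it is a $\beta$-adic rectangle. Suppose that $|J^*|\ge|\Omega|/N_m$. Then $J^*$ contains exactly $N_m|J^*|/|\Omega|$ points of the net, so $F_{m+1}$ has density $\beta^{-\Delta_m}$ in $J^*$. It has the same density in $J$, because $J$ meets all boxes of $J^*$ in equal volumes. Therefore
$$|J^*|\ge|\Omega|/N_m\quad\Longrightarrow\quad\mu_{m+1}(J)=\mu_m(J).\tag{14}$$

*All steps.* Let $J$ be a $\beta$-adic rectangle in an $i$-box of $F_i$, with $\mu_i(J)\ge C_2/n_{i+1}$ for a large constant $C_2$. We claim that $\mu_k(J)=\mu_i(J)$. The relative volume of $J$ in its box is at least $C_2/N_i$, so (14) applies for $m=i$.

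Let $I_J$ be the set of directions $l\in I$ in which $J$ is shorter than $h_{i+1,l}$. Then $\prod_{l\in I_J}L_{i,l}\le N_i/C_2$. For $C_2$ large, this forces $\sum_{l\in I_J}\gamma_l<a-1$. There are finitely many subsets of $I$, so (12) with $C_0$ large gives
$$\prod_{l\in I_J}L_{m,l}\le N_m\qquad\text{for every }m<k.$$
For $m>i$, a nonempty intersection of $J$ with an $m$-box has the full side of that box in every direction outside $I_J$. So (14) applies to this intersection. Summing over the $m$-boxes of $F_m$ gives $\mu_{m+1}(J)=\mu_m(J)$, and the claim follows.

*Arbitrary rectangles.* Let $J$ be any rectangle in an $i$-box of $F_i$. In each direction, choose a power of $\beta$ between $\delta/(2d\beta)$ and $\delta/(2d)$ times the side length of $J$. The $\beta$-adic rectangles of this shape contained in $J$ cover a fraction at least $1-\delta$ of it. Each has volume at least $c\delta^d|J|$. Either the claim applies to them, or $\mu_i(J)\le C\delta^{-d}/n_{i+1}$. In both cases,
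$$\mu_k(J)\ge(1-\delta)\mu_i(J)-C\delta^{-d}/n_{i+1}.$$
The projection of $K$ on the coordinates in $I$ meets at most $2^d$ $i$-boxes. Its projection on the other coordinates has volume at most $H_i$. We conclude with (13). ∎

### 5.3 Proofs of (3) and of the converse in Theorem 3

Given $D$ and $k$, choose $\epsilon$ so that $X=\epsilon^{-\nu_k}=C_1k^{d+1}D$, where $C_1$ is a large constant. To prove (3), it suffices to show that $E^\circ(D,k)\ge(2k)^{-C}\epsilon$.

First suppose that (12) fails. From the definitions,
$$(\nu_k-\nu_\infty)\log_\beta(1/\epsilon)=\frac{(a-1)W\min(1,\rho^k)}{1+\dots+\rho^{k-1}}\le(a-1)\min_{i<k}(w_{i+1}-w_i).$$
Hence $D\le X\le(2k)^C\epsilon^{-\nu_\infty}$, and Proposition 1 gives the result.

Now assume (12), and take $\varphi$ and $\tau$ from Lemma 2. Let $f_i=\varphi_{E_i}$ be built on the grid $\Gamma_{v_i}$, with amplitude $\alpha_i=\epsilon\beta^{v_i/q}$. By (11), $f=f_0+\dots+f_k$ belongs to $\mathcal S_u((2k)^C)$. It is therefore enough to show that no $t=\sum_{K\in\mathcal K}P_K\mathbf 1_K\in\mathcal O_{D,k}$ satisfies
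$$\|f-t\|_q\le\delta\tau\epsilon/2.$$
Suppose that one does, and let $\mathcal K_i$ be the family of its $i$-small rectangles.

*Each family $\mathcal K_i$ covers most of $E_i$.* Markov's inequality gives $\mu_i(|f-t|>\tau\alpha_i/2)\le\delta$. By (12) with $C_0$ large, we have $\sum_{m<i}\alpha_m\le\tau\alpha_i/2$. Also, for $i<k$, the functions $f_m$ with $m>i$ vanish outside $E_{i+1}$, and $\mu_i(E_{i+1})=\beta^{-\Delta_i}\le\delta$. Thus
$$\mu_i(|f_i-t|>\tau\alpha_i)\le2\delta.$$
Outside the union of $\mathcal K_i$, the function $t$ equals $t^{(i)}=\sum_{K\notin\mathcal K_i}P_K\mathbf 1_K$. Lemma 2, applied to $t^{(i)}/\alpha_i$ on each cell of $E_i$, gives $\mu_i(|f_i-t^{(i)}|\le\tau\alpha_i)\le\delta$. Consequently
$$\sum_{K\in\mathcal K_i}\mu_i(K)\ge1-3\delta.$$
Since $(k+1)(1-4\delta)=k+1/2$, Lemma 3 yields
$$\sum_{i=0}^k\sum_{K\in\mathcal K_i}\mu_k(K)\ge k+\frac12-C\,\frac{k^{d+1}D}X.\tag{15}$$

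*The families $\mathcal K_i$ are almost disjoint.* Let $K\in\mathcal K_i\cap\mathcal K_m$ with $i<m$. Its sides in the directions $l\in I$ have length at most $h_{i+1,l}$. So its projection on these coordinates meets at most $2^d$ $(i+1)$-boxes, each of $\mu_k$-measure at most $1/n_{i+1}$. Its other projection has volume at most $H_i$. By (13), $\mu_k(K)\le C/X$.

The overlap condition gives $\sum_{K\in\mathcal K}\mu_k(K)\le k$. Hence the left side of (15) is at most $k+C(k+1)D/X$. For $C_1$ large, this is a contradiction. This proves (3) and completes the proof of Theorem 2.

Finally, let $\rho>1$, so that $1/\nu-1/\nu_k\ge c\rho^{-k}$. If $E^\circ(D,k_D)=O(D^{-1/\nu})$, then (3) gives
$$\rho^{-k_D}\log D=O\big(\log(2k_D)\big).$$
Whenever $k_D\le\log\log D/\log\rho$, the right side is $O(\log\log\log D)$. Taking logarithms gives $k_D\log\rho\ge(1-o(1))\log\log D$, which completes the proof of Theorem 3. ∎
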